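# Generalizing from Close Replications: The Effective Number of Sites

Claude

*Autonomous unpublished manuscript*

## Abstract

Multisite replications keep every site close to one reference protocol, yet they are used to judge effects under other protocols. We ask how much such a project can learn when moderators interact arbitrarily. Suppose that moderators are independent and can be redrawn, and that the reference protocol is a draw from their distribution, subject to unknown but bounded selection. We construct a design in which each of $n$ sites redraws each moderator with probability at most $\rho<1$. It estimates the mean effect over all protocols with mean squared error of order at most $1/n_{\rm eff}$, where
$$n_{\rm eff}=n^{\omega}(\log n)^{1-\omega},\qquad \omega=\frac2\pi\arcsin\frac{\rho}{2-\rho},$$
whatever the number of moderators. If site estimates have bounded densities, it also gives prediction intervals for a study with a new random protocol, with coverage error of order at most $n_{\rm eff}^{-1/2}$. For at least $8\log^3 n$ moderators, each with the same number of equally likely levels, $1/n_{\rm eff}$ is the exact minimax order over all estimators and all designs, including sequential ones, that stay within relative distance $\rho$ of the reference.

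## Highlights

### What is already known

- A standardized replication estimates the effect under its own protocol. Adding sites does not remove the influence of moderators that all sites share.
- Randomizing every moderator at every site solves this problem, but the project is then no longer a close replication.

### What is new

- Under the assumptions above, sites near one protocol can consistently estimate the mean effect over all protocols and give calibrated forecasts. No model for the moderator effects is needed.
- For many moderators with equally likely levels, we find the best possible rate, including its logarithmic factor.

### Potential impact for readers outside the field

- The design varies *how much* each site departs from the reference, and the analysis extrapolates along that gradient.
- A closed-form bound shows planners how little a very close replication can guarantee when moderators are numerous.

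## 1 Introduction

A multisite replication can show that an effect appears under one protocol. Its readers usually want to know whether the effect would also appear with other stimuli, instructions and procedures. Li et al. [1] found that standardizing these choices limits both forecasting and the assessment of generalizability. They proposed varying a prespecified set of moderators, and left open which moderators to vary and at what levels.

In this paper, we answer a minimax version of that design question. We limit how far each site may depart from a reference protocol, allow arbitrary interactions among moderators, and determine how accurately the project can describe the whole population of protocols.

### 1.1 Why Is Generalizing from Close Replications Difficult?

The error of treating shared design choices as fixed is well known [2–4]. Buzbas and Devezer [5] discuss the related problem of anchoring replications on one reference experiment. Existing remedies randomize the moderators fully [6], or select sites under a smoothness assumption on the effect [7]. Methods for prediction intervals and effect distributions in meta-analysis treat studies, or clusters of studies, as independent draws [1, 8–10].

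None of these approaches covers our setting. When moderators are numerous, the protocols near the reference form an exponentially small part of the population, and an arbitrary effect function can behave differently outside it. Generalization is possible nonetheless, because the reference protocol is itself random.

### 1.2 Extrapolation Methods

Our estimator perturbs a protocol by several amounts and extrapolates, as simulation-extrapolation does for measurement error [11]. Its analysis uses the standard orthogonal decomposition of the resampling operator [12, Chapter 8].

Reducing a minimax problem to an extremal problem for power series follows work on population recovery [13, 14]. The number $\omega$ is the classical harmonic measure of a radial slit [15, Chapter 3], and an arcsine exponent also governs extrapolation of completely monotone functions [16]. Our weights use the contour method of sinc approximation [17]. To our knowledge, the design and the statistical rates below are new.

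### 1.3 Contributions and Preview of Findings

We make three contributions. First, for independent moderators and a boundedly selected reference, we give an explicit design with guarantees for estimation and, under bounded densities, for prediction. Second, for moderators with equally likely levels, we prove lower bounds that match these guarantees when moderators are numerous. Third, we show that consistency extends to dependent moderators under a spectral gap condition, with a slower guaranteed rate.

### 1.4 Organization of the Paper

Section 2 describes the motivating projects. Section 3 states the design and results. Section 4 gives numerical illustrations, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Motivating Study: ManyBabies

Li et al. [1] analyzed 104 estimates from ManyBabies 1 and 33 from ManyBabies 4. Sites in the first project differed in age, language and method. Sites in the second shared a scenario, stimuli and choice objects, although the corresponding literature varied on all three.

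Both projects therefore held some design choices fixed at every site. We consider an alternative in which each site keeps much of the reference protocol, but different sites change different parts of it, by different amounts.

## 3 Methods

### 3.1 Notation

A protocol is a vector $z=(z_1,\dots,z_p)$ of moderators, and $\Pi$ is the population distribution of protocols. A study with protocol $z$ reports an estimate $Y$ with mean $\theta(z)$. For a study with protocol $Z\sim\Pi$, let
$$\mu=\mathrm E\,Y,\qquad V=\mathrm{Var}\,Y,\qquad F(t)=\Pr(Y\le t).$$

The replication has reference protocol $Z_0$. Site $j=1,\dots,n$ runs protocol $Z_j$ and reports $Y_j$. Let $D(z,z')$ count the moderators on which two protocols differ, and let $\bar D=\mathrm E[D(Z,Z_0)\mid Z_0]$ for an independent $Z\sim\Pi$. A design is **$\rho$-close** if
$$D(Z_j,Z_0)\le\rho\bar D\quad\text{for every site } j.$$

Throughout, $\rho\in(0,1)$ is fixed, logarithms are natural, and
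$$x=\frac{\rho}{2-\rho},\qquad \omega=\frac2\pi\arcsin x,\qquad n_{\rm eff}=n^\omega(\log n)^{1-\omega}.$$

### 3.2 Assumptions

**(A1) Independent moderators.** $\Pi$ is a product distribution, and each moderator can be redrawn from its marginal.

**(A2) Stable outcomes.** Given the protocols, estimates are independent. The law of each estimate, including that of a future study, depends only on its protocol. Also $V<\infty$.

**(A3) Bounded selection.** The law of $Z_0$ has density at most $\eta$ with respect to $\Pi$. This density may depend on $\theta$, and neither it nor $\eta$ need be known.

**(A4) Bounded density** (prediction intervals only). Given any protocol, $Y$ has a density bounded by $B$.

Assumption (A3) holds if the reference is a random published study from a literature whose protocols follow $\Pi$ and whose publication probabilities differ by a factor of at most $\eta$. This includes the selection model of [1]. No form is assumed for $\theta$.

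### 3.3 The Graded Design

Site $j$ is given a retention probability $r_j\in[1-\rho,1]$. Independently across sites and moderators, it keeps each reference value with probability $r_j$ and otherwise redraws it. Given weights $w_j$ that sum to one, define
$$\hat\mu=\sum_jw_jY_j,\qquad \hat F(t)=\sum_jw_j\mathbb I\{Y_j\le t\},\qquad \hat t_u=\inf\{t:\hat F(t)\ge u\}.$$
Appendix A.1 shows that under (A1)–(A3), for every $n$,
$$\mathrm E(\hat\mu-\mu)^2\le\eta V\delta^2,\qquad \delta^2=\sup_{k\ge1}\Big(\sum_jw_jr_j^k\Big)^2+\sum_jw_j^2. \tag{1}$$
The integer $k$ is the order of an interaction. The weights must nearly cancel every order at once without inflating the variance.

To achieve this, put
$$\lambda=\frac1\pi\log\frac n{\log n},\qquad v_m=\frac{(m+\frac12)\pi}\lambda,\qquad g_m=\frac{4x\sinh v_m\cosh v_m}{(\cosh v_m-x)(\cosh v_m+x)^2}.$$
Divide the sites into $M=\lceil\lambda^2\rceil$ groups $m=0,\dots,M-1$, with sizes $n_m\ge ng_m/(2\sum_{l<M}g_l)$. This is possible when $M\le n/2$. The **graded design** gives each site in group $m$ the retention probability and weight
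$$r_{(m)}=\frac{\cosh v_m-x}{\cosh v_m+x},\qquad w_{(m)}=\frac{(-1)^mg_m}{n_m\sum_{l<M}(-1)^lg_l}. \tag{2}$$
Note that $r_{(m)}\ge(1-x)/(1+x)=1-\rho$.

**Proposition 1** (Mean effect over all protocols). Assume (A1)–(A3). There are $C$ and $n_0$, depending only on $\rho$, such that for $n\ge n_0$ the graded design satisfies
$$\mathrm E(\hat\mu-\mu)^2\le \frac{C\eta V}{n_{\rm eff}}.$$
If $\bar D\ge4\log^3n$ for every reference protocol, a $\rho$-close modification of the design satisfies the same bound.

**Proposition 2** (Coverage). Assume also (A4). For either design in Proposition 1, $n\ge n_0$ and every $u\in(0,1)$,
$$\mathrm E\,|F(\hat t_u)-u|\le C\eta\left(\frac1{\sqrt{n_{\rm eff}}}+\frac{B\sqrt V}n\right).$$
Consequently, for a study with a new protocol drawn from $\Pi$, the coverage of $[\hat t_{\alpha/2},\hat t_{1-\alpha/2}]$ given the replication data differs from $1-\alpha$ by at most twice this amount in expectation.

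The proofs are in Appendices A.2 and A.3.

*Remarks.* (i) The analysis uses each site's group and estimate, but not its moderator values. (ii) Some randomness of the reference is necessary. If $Z_0$ were fixed, one could add a constant to $\theta$ outside its neighborhood without changing the data from any $\rho$-close design.

### 3.4 Optimality

Let the moderators be independent and uniform on $q\ge2$ levels, and let $Z_0\sim\Pi$. Let $Y_j=\theta(Z_j)+e_j$, with independent $N(0,\sigma^2)$ errors and $\sigma\ge0$. For $\tau>0$, let $\Theta$ be the set of all effect functions with $\mathrm{Var}\,\theta(Z)\le\tau^2$. Define
$$\mathcal R_{n,p}=\inf\ \sup_{\theta\in\Theta}\mathrm E(\hat\mu-\mu)^2.$$
The infimum is over all estimators and all $\rho$-close designs. A design may be randomized and may choose each protocol after seeing earlier results.

**Proposition 3** (Lower bounds).

(a) There is an absolute $c>0$ such that, for $n\ge n_0(\rho)$ and all $p$, $q$ and $\sigma$,
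$$\mathcal R_{n,p}\ge c\,\tau^2/n_{\rm eff}.$$

(b) For every $n$,
$$\liminf_{p\to\infty}\mathcal R_{n,p}\ge\tau^2\left(\frac{2-\rho}{2+\rho\sqrt n}\right)^2.$$

(c) Let $\sigma>0$, $u\in(0,1)$ and $n\ge n_0(\rho)$. For all sufficiently large $p$, every $\rho$-close design and every prediction bound $\hat t$ satisfy
$$\sup_{\theta\in\Theta}\mathrm E|F(\hat t)-u|\ge c'/\sqrt{n_{\rm eff}},$$
where $c'>0$ depends only on $u$ and $\sigma/\tau$.

The proof is in Appendix A.4. Here $\bar D=p(1-1/q)\ge p/2$. Propositions 1 and 3 therefore give, for $n\ge n_0$ and $p\ge8\log^3n$,
$$\boxed{\ \frac{c\,\tau^2}{n^\omega(\log n)^{1-\omega}}\ \le\ \mathcal R_{n,p}\ \le\ \frac{C(\tau^2+\sigma^2)}{n^\omega(\log n)^{1-\omega}}\ }$$

*Remarks.* (i) The lower bound holds with $\sigma=0$, so larger samples within sites cannot improve the rate.

(ii) Conventional designs and analyses are not uniformly consistent. Consider $\sum_jw_jY_j$, where the protocols and weights do not depend on the outcomes and the weights sum to one. Appendix A.4 shows two limits that hold for every $n$:

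- If a fraction $\kappa$ of the moderators is held fixed at all sites, the worst-case mean squared error is at least $\kappa\tau^2$.
- If the design is $\rho$-close, and either the weights are nonnegative or all sites are equally far from the reference, it is at least $(1-\rho)^2\tau^2$.

### 3.5 Dependent Moderators

Now let $\Pi$ be arbitrary. Suppose protocols can be edited by a Markov kernel $P$ that is reversible with respect to $\Pi$ and changes at most one moderator per step. Suppose its spectrum on mean-zero functions lies in $[0,1-\Delta]$. The random-scan Gibbs sampler is a natural choice, and it has $\Delta=1/p$ for independent moderators.

**Proposition 4** (Dependent moderators). Assume (A2) and (A3), and (A4) for prediction. Let $L$ be an integer with $L\ge\log n$ and $L\Delta\ge\gamma>0$. For large $n$, there is a design in which each site changes at most $L$ moderators and the bounds of Propositions 1 and 2 hold with $n_{\rm eff}$ replaced by $\exp(c\sqrt{\log n})$. The constants depend only on $\gamma$.

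The proof is in Appendix A.5. We do not claim that this rate is optimal.

## 4 Application to Projects the Size of ManyBabies

These calculations use the project sizes in [1] with hypothetical values of $\rho$. They are not reanalyses of the data.

The exponent grows slowly until most of the protocol may change:

| $\rho$ | 0.10 | 0.25 | 0.50 | 2/3 | 0.90 |
|---|---|---|---|---|---|
| $\omega$ | 0.034 | 0.091 | 0.216 | 1/3 | 0.610 |

**Very close replications.** The ratio $\tau^2/\mathcal R_{n,p}$ is the number of error-free studies with independent protocols that would estimate $\mu$ equally well. As $p\to\infty$, Proposition 3(b) bounds it as follows:

| | $\rho=0.10$ | $\rho=0.25$ |
|---|---|---|
| 33 sites | at most 1.9 | at most 3.9 |
| 104 sites | at most 2.6 | at most 6.8 |

**Gains from grading.** At moderate $n$, one can work with (1) directly. With 104 sites and $\rho=1/2$, give 77 sites retention probability $0.5$ and total weight $1.55$. Give the other 27 retention probability $0.9$ and total weight $-0.55$. Then
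$$\sup_{k\ge1}|1.55(0.5)^k-0.55(0.9)^k|=0.28,\qquad \sum_jw_j^2<0.0425.$$
Without selection, the mean squared error is at most $0.121V$ for every effect function, which is better than eight independent studies of the same size. With these retention probabilities and nonnegative weights, additive moderators would leave an error of at least $0.25\,\mathrm{Var}\,\theta(Z)$, however many sites took part.

## 5 Discussion

### 5.1 Principal findings

Under (A1)–(A3), close replications contain enough information to estimate the mean effect over all protocols. With many equally likely moderators, $n$ such sites are worth a number of independent studies of order $n^\omega(\log n)^{1-\omega}$ in the worst case. A rate-optimal design makes every moderator eligible for change, draws new levels from the target population, and varies the amount of change across sites.

### 5.2 Unmeasured moderators and other limitations

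Moderators need not be recorded or modeled, but they must be redrawn. Features that no site can change remain part of the estimand. A reference protocol that was heavily optimized may have a very large $\eta$.

Our intervals cover a study with a random new protocol and do not condition on a specified one. The lower bounds are worst-case results for equally likely levels, and correct structural assumptions can give faster rates. We have not optimized the constants.

### 5.3 Future directions

It remains to find the optimal rate for dependent moderators, and for $p$ comparable to $\log n$. It would also be useful to combine the graded design with a published meta-regression, so that only the unexplained part of the effect has to be extrapolated.

## Appendix

### A.1 Setup

By (A3), the expectation of any nonnegative loss is at most $\eta$ times its value when $Z_0\sim\Pi$. We therefore take $Z_0\sim\Pi$. In a design defined by retention probabilities, each $Z_j$ then has law $\Pi$.

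**Lemma 1.** For fixed retention probabilities, fixed weights that sum to one, and any function $\varphi$ with $\mathrm{Var}\,\varphi(Y)<\infty$,
$$\mathrm E\Big(\sum_jw_j\varphi(Y_j)-\mathrm E\varphi(Y)\Big)^2\le\delta^2\,\mathrm{Var}\,\varphi(Y).$$

*Proof.* Let $f(z)=\mathrm E[\varphi(Y)\mid z]$, with Hoeffding decomposition $f=\sum_Jf_J$. The term $f_J$ depends only on the moderators in $J$ and has mean zero in each of them. Distinct terms are orthogonal. Redrawing any moderator in $J$ removes the conditional mean of $f_J$, so
$$\mathrm E[f_J(Z_j)\mid Z_0]=r_j^{|J|}f_J(Z_0).$$
The bias given $Z_0$ is therefore $\sum_{J\ne\emptyset}(\sum_jw_jr_j^{|J|})f_J(Z_0)$. Its mean square is at most $\sup_{k\ge1}(\sum_jw_jr_j^k)^2\,\mathrm{Var}f(Z)$. Sites are independent given $Z_0$, so the expected conditional variance is at most $\sum_jw_j^2\,\mathrm{Var}\,\varphi(Y)$. ∎

Taking $\varphi(y)=y$ proves (1).

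Both the upper and lower bounds use the map
$$r(\zeta)=\frac{\cos\zeta-x}{\cos\zeta+x},\qquad r'(\zeta)=\frac{-2x\sin\zeta}{(\cos\zeta+x)^2},\qquad |\mathrm{Re}\,\zeta|\le\frac\pi2.$$
The cosine maps the open strip onto the right half-plane and identifies only $\zeta$ with $-\zeta$. Hence $r$ maps the open strip onto the unit disc with the same identification. It sends the imaginary axis onto $[1-\rho,1)$, and $r(iv_m)=r_{(m)}$. Its zeros are simple and lie at $\pm\zeta_0$, where $\zeta_0=\arccos x=\frac\pi2(1-\omega)$.

Our choice of $\lambda$ gives
$$e^{\lambda\zeta_0}=\sqrt{\frac n{n_{\rm eff}}},\qquad e^{\lambda(\zeta_0-\pi/2)}=\sqrt{\frac{\log n}{n_{\rm eff}}}. \tag{3}$$

### A.2 Proof of Proposition 1. Mean effect

Constants in this proof are uniform for $\rho$ in compact subsets of $(0,1)$. Take $n$ large enough that $\lambda\ge1$. For all $m\ge0$, put
$$\nu_m=(-1)^m\lambda^{-1}\cosh(\lambda\zeta_0)\,g_m.$$

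*Step 1: An exact formula for the bias.* For an integer $k\ge0$, integrate the odd function
$$\frac{r(\zeta)^{k-1}(1+r(\zeta))\,r'(\zeta)}{\cosh\lambda\zeta}$$
around the rectangle $|\mathrm{Re}\,\zeta|\le\pi/2$, $|\mathrm{Im}\,\zeta|\le N\pi/\lambda$, where $N$ is an integer. On the horizontal sides, $|\cosh\lambda\zeta|\ge1$, while $r\to1$ and $r'\to0$ uniformly as $N\to\infty$. Their contribution vanishes in the limit.

The residue at each of $\pm iv_m$ is $-(-1)^mg_mr_{(m)}^k/\lambda$. When $k=0$, there is also a residue $1/\cosh(\lambda\zeta_0)$ at each of $\pm\zeta_0$.

The two vertical sides contribute equally because the integrand is odd. On the right side, $r(\pi/2+iy(t))=e^{it}$, where
$$y(t)=-\operatorname{arsinh}\big(x\cot(t/2)\big),\qquad 0<t<2\pi.$$
The residue theorem gives
$$\mathbb I\{k=0\}-\sum_{m\ge0}\nu_mr_{(m)}^k=\frac{\cosh\lambda\zeta_0}{2\pi}\int_0^{2\pi}\frac{e^{ikt}(1+e^{it})}{\cosh\big(\lambda\pi/2+i\lambda y(t)\big)}\,dt. \tag{4}$$

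*Step 2: A bound uniform in $k$.* The reciprocal of the denominator in (4) equals $2e^{-\lambda\pi/2}e^{-i\lambda y(t)}+O(e^{-3\lambda\pi/2})$, uniformly in $t$.

Write $s=\sin(t/2)$ and $Q=x^2s^2+(1-x^2)s^4$. Then $y'=x/(2\sqrt Q)$. Since $dQ/ds\ge2Q/s$ and $s\sqrt Q\le1$,
$$|y''(t)|=\frac x8\,Q^{-3/2}\,\frac{dQ}{ds}\,|\cos(t/2)|\ \ge\ \frac x4\,|\cos(t/2)|.$$

We use van der Corput's lemma [18, §VIII.1.2]: if $f$ is real and smooth with $|f''|\ge\Lambda$ on an interval, then
$$\Big|\int e^{if}\chi\Big|\le C\Lambda^{-1/2}\Big(\sup|\chi|+\int|\chi'|\Big),$$
with $C$ absolute. Take $f=kt-\lambda y(t)$ and $\chi=1+e^{it}$.

For each $l\ge0$, the set where $2^{-l-1}<|\cos(t/2)|\le2^{-l}$ consists of two intervals, each of length at most $\pi2^{-l}$. On them, $|f''|\ge\lambda x2^{-l-3}$, $|\chi|\le2^{1-l}$ and $|\chi'|=1$. They contribute at most $C\lambda^{-1/2}2^{-l/2}$. Summing over $l$ and using (3),
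$$\sup_{k\ge0}\Big|\mathbb I\{k=0\}-\sum_{m\ge0}\nu_mr_{(m)}^k\Big|\le \frac{Ce^{\lambda(\zeta_0-\pi/2)}}{\sqrt\lambda}\le \frac C{\sqrt{n_{\rm eff}}}. \tag{5}$$

*Step 3: Truncation and variance.* We have $0<g_m\le Ce^{-v_m}$ and $v_M\ge\pi\lambda$. Therefore
$$\sum_{m\ge0}|\nu_m|\le Ce^{\lambda\zeta_0},\qquad \sum_{m\ge M}|\nu_m|\le Ce^{\lambda\zeta_0-\pi\lambda}.$$
Thus (5) remains true when the sum is restricted to $m<M$.

The case $k=0$ shows that $\bar\nu=\sum_{m<M}\nu_m\ge1/2$ for large $n$. The weights (2) equal $\nu_m/(\bar\nu n_m)$. The cases $k\ge1$ then bound the first term of $\delta^2$ by $C/n_{\rm eff}$. For the second term, the group sizes and (3) give
$$\sum_jw_j^2=\sum_{m<M}\frac{\nu_m^2}{\bar\nu^2n_m}\le\frac8n\Big(\sum_m|\nu_m|\Big)^2\le\frac C{n_{\rm eff}}.$$
Hence $\delta^2\le C/n_{\rm eff}$, and Lemma 1 proves the first claim.

*Step 4: Enforcing closeness.* Draw the graded design with $\rho'=\rho-1/\log n$ in place of $\rho$. Since $\omega$ is locally Lipschitz in $\rho$, this changes $n_{\rm eff}$ by a bounded factor.

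Given $Z_0$, the distance $D(Z_j,Z_0)$ is a sum of independent Bernoulli variables with total mean at most $\rho'\bar D$. Bernstein's inequality gives
$$\Pr\big(D(Z_j,Z_0)>\rho\bar D\mid Z_0\big)\le\exp\Big(-\frac{\bar D}{2\log^2n}\Big)\le n^{-2}.$$
If any drawn protocol violates the limit, run $Z_0$ at all sites instead and report $\hat\mu=\hat t_u=Y_1$. This has probability at most $1/n$ for every $Z_0$, so it adds at most $V/n$ to the mean squared error. ∎

### A.3 Proof of Proposition 2. Coverage

The modification in Step 4 above adds at most $1/n$ to the expected coverage error, so it suffices to treat the unmodified design. Rescale so that $\mu=0$ and $V=1$, which replaces $B$ by $B\sqrt V$.

By (A4), $F$ is continuous. Let $K=\lceil12\log_2n\rceil$ and $h=2^{-K}$. Divide the line into cells $\{t:(l-1)h<F(t)\le lh\}$, each of probability $h$.

*Step 1: Estimates rarely share a cell.* Call a cell long if its length exceeds $h^{1/4}$. At most $2h^{-1/2}$ long cells lie inside $[-h^{-1/4},h^{-1/4}]$. By Chebyshev's inequality, the cells not contained in that interval have total probability at most $h^{1/2}+2h$. Long cells thus have total probability at most $5h^{1/2}$.

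For $i\ne j$, the conditional density of $Y_j$ given $(Z_0,Y_i)$ is at most $B$. The two estimates therefore share a cell with probability at most $5h^{1/2}+Bh^{1/4}$. Except with probability at most $(5+B)/n$, all estimates lie in different cells.

*Step 2: Reduction to a grid.* For multiples $v$ of $h$, put
$$\mathcal E(v)=\sum_jw_j\mathbb I\{F(Y_j)\le v\}-v.$$
The bound $\hat t_u$ is one of the $Y_j$. Let $v^-<F(\hat t_u)\le v^+$ be the adjacent grid values. If all estimates lie in different cells, then
$$v^-+\mathcal E(v^-)=\hat F(\hat t_u-)<u\le\hat F(\hat t_u)=v^++\mathcal E(v^+).$$
It follows that
$$|F(\hat t_u)-u|\le h+\max\{|\mathcal E(v^-)|,|\mathcal E(v^+)|\}. \tag{6}$$

*Step 3: A maximal inequality.* Lemma 1 gives $\mathrm E(\mathcal E(v)-\mathcal E(v'))^2\le\delta^2|v-v'|$. We apply the Rademacher–Menshov argument to a grid interval of length $\ell$ with left endpoint $a$.

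Every initial segment of this interval is a union of dyadic blocks, with at most one block of each of $K+1$ sizes. For each size, the squared increments over all blocks have total expectation at most $\delta^2\ell$. Hence
$$\big\|\max_v|\mathcal E(v)-\mathcal E(a)|\big\|_2\le(K+1)\delta\sqrt\ell.$$

Put $d=(K+1)^{-2}$, so that $4h\le d$ for large $n$. Let $\mathcal M$ be the maximum of $|\mathcal E|$ over the grid, and $\mathcal M_u$ its maximum over grid points within $d+2h$ of $u$. Then $\|\mathcal M\|_2\le(K+1)\delta$ and $\mathrm E\mathcal M_u\le3\delta$.

If $\mathcal M\le d$, then (6) places $v^\pm$ within $d+2h$ of $u$. Otherwise $\mathcal M\le\mathcal M^2/d$. Therefore
$$\mathrm E|F(\hat t_u)-u|\le\frac{5+B}n+h+3\delta+(K+1)^4\delta^2. \tag{7}$$
The result follows because $\delta^2\le C/n_{\rm eff}$ and $K=O(\log n)$. ∎

### A.4 Proof of Proposition 3. Lower bounds

Define the overlap of two protocols by
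$$R(z,z')=1-\frac{D(z,z')}{\bar D}=\frac1p\sum_{i=1}^p\frac{q\,\mathbb I\{z_i=z_i'\}-1}{q-1}.$$
Encode each moderator by the vertices of a centered regular simplex of radius $p^{-1/2}$. This gives unit vectors $\psi(z)\in\mathbb R^{p(q-1)}$ with $R(z,z')=\langle\psi(z),\psi(z')\rangle$. A $\rho$-close design has $R(Z_j,Z_0)\in[1-\rho,1]$.

*Step 1: A Gaussian prior.* Let $\phi(r)=\sum_{k\ge0}a_kr^k$ have real coefficients, with
$$0<A=\sum_{k\ge1}|a_k|<\infty,\qquad |\phi|\le\epsilon\ \text{ on }[1-\rho,1].$$
Define the unit vectors
$$\Psi(z)=\bigoplus_{k\ge1}\sqrt{|a_k|/A}\;\psi(z)^{\otimes k},\qquad \Psi^*=\bigoplus_{k\ge1}\operatorname{sign}(a_k)\sqrt{|a_k|/A}\;\psi(Z_0)^{\otimes k}.$$
They satisfy $A\langle\Psi^*,\Psi(z)\rangle=\phi(R(z,Z_0))-a_0$. Replace $\Psi^*$ by its projection onto the finite-dimensional span of the $\Psi(z)$. This preserves the identity and leaves $\|\Psi^*\|\le1$.

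For positive $s_0,s_1,s_2$, draw the effect function independently of $Z_0$ as
$$\theta(z)=s_0\xi_0+s_1\langle\xi,\Psi(z)\rangle+s_2N(z),$$
where $(\xi_0,\xi,(N(z))_z)$ is a standard Gaussian vector.

Reveal $Z_0$, the errors, the procedure's randomization, and the exact values of $\theta$ on the set $S$ of visited protocols. Each protocol is determined by previously revealed quantities. The posterior is therefore the prior conditioned on the linear constraints $\theta|_S$, even for a sequential design.

Consider moving the Gaussian vector in the direction
$$\mathbf d=\big(a_0/s_0,\ \ A\Psi^*/s_1,\ \ -\phi(R(\cdot,Z_0))\,\mathbb I_S/s_2\big).$$
This adds $\phi(R(\cdot,Z_0))\,\mathbb I_{S^c}$ to $\theta$, so it preserves the constraints. It changes $\mu$ by
$$m_S=q^{-p}\sum_{z\notin S}\phi(R(z,Z_0)).$$
The posterior variance of a linear functional is the squared norm of its projection onto the null space of the constraints. Projecting only onto $\mathbf d$ shows that the posterior of $\mu$ is normal with variance at least
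$$\frac{m_S^2}{a_0^2/s_0^2+A^2/s_1^2+n\epsilon^2/s_2^2}. \tag{8}$$

*Step 2: A function that is small near the reference.* Take $n$ large enough that $\lambda\ge1$. Let $\epsilon=1/\cosh(\lambda\pi/2)$ and
$$\phi(r(\zeta))=\epsilon\,(1-r(\zeta))\cosh\lambda\zeta.$$
The right side is even in $\zeta$, so this defines an analytic function on the disc, real on the real axis. It has three further properties:

- $|\phi|\le2$ on the disc.
- $|\phi|\le\epsilon$ on $[1-\rho,1)$, where $\zeta$ is imaginary.
- $\phi$ is positive and decreasing on $(-1,1-\rho]$, where $\zeta$ is real.

Differentiation gives
$$\phi'=-\epsilon\Big(\cosh\lambda\zeta+\lambda\sinh(\lambda\zeta)\,\frac{\cos\zeta+x}{\sin\zeta}\Big).$$
As $|r|\to1$, the point $\zeta$ leaves every compact subset of the open strip, so $\liminf|\sin\zeta|\ge1$. Since $|\cos\zeta|\le1+|\sin\zeta|$, the maximum principle yields $|\phi'|\le1+3\lambda$.

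Split the coefficients at $J=\lceil\lambda\rceil$. The Cauchy–Schwarz inequality and Parseval's identity give
$$A\le2\sqrt J+\frac{1+3\lambda}{\sqrt J}\le9\sqrt\lambda.$$
In particular, $\phi$ extends continuously to $[-1,1]$.

For $Z\sim\Pi$, the distance $D(Z,Z_0)$ is binomial with success probability $1-1/q$. A binomial variable with $p$ trials and success probability above $1/p$ is at least its mean with probability greater than $1/4$ [19]. In the remaining cases, $p=1$ and $p=q=2$, this probability is at least $1/2$. Thus $\Pr(R(Z,Z_0)\le0)\ge1/4$.

Protocols with $R\le0$ are never visited, and $\phi\ge-\epsilon$ on $[-1,1]$. Also $\phi(0)=\epsilon\cosh\lambda\zeta_0$. By (3), for $n\ge n_0(\rho)$,
$$m_S\ge\frac{\phi(0)}4-\epsilon\ge\frac{\phi(0)}8\ge\frac1{16}\sqrt{\frac{\log n}{n_{\rm eff}}}.$$

*Step 3: Part (a).* Take $s_0^2=s_1^2=s_2^2=\tau^2/8$. We have $|a_0|\le1$, $A^2\le81\lambda$ and $n\epsilon^2\le4\log n$. So (8) is at least $v_*=c_1\tau^2/n_{\rm eff}$, for an absolute $c_1>0$.

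Under the joint law of the prior and the data, every estimator therefore satisfies
$$\Pr\big(|\hat\mu-\mu|\ge\sqrt{v_*}/2\big)\ge2\Phi(-1/2)>0.6. \tag{9}$$
The prior mean of $\mathrm{Var}\,\theta(Z)$ is at most $s_1^2+s_2^2=\tau^2/4$. Markov's inequality gives $\Pr(\theta\notin\Theta)\le1/4$. Hence, for some $\theta\in\Theta$, the event in (9) has probability at least $1/3$. The mean squared error at that $\theta$ is at least $v_*/12$.

*Step 4: Many moderators.* Fix $n$, $\phi$ and the $s_i$, and let $p\to\infty$. The Gaussian field $X=\theta-s_0\xi_0$ has variance $s_1^2+s_2^2$ at every protocol. Its covariance is
$$s_1^2A^{-1}\sum_{k\ge1}|a_k|R(z,z')^k+s_2^2\,\mathbb I\{z=z'\}.$$
For independent $Z,Z'\sim\Pi$, this tends to zero in probability. Thus $(X(Z),X(Z'))$ converges in law to a pair of independent normal variables, with all moments bounded.

Computing first and second moments over the prior now shows the following limits in prior probability. The $\Pi$-average of $X$ tends to zero, and that of $X^2$ tends to $s_1^2+s_2^2$. For $\sigma>0$, the $\Pi$-average of $\Phi((t-X)/\sigma)$ tends to $\Phi(t/\varsigma)$, where $\varsigma^2=s_1^2+s_2^2+\sigma^2$. This last convergence is uniform in $t$ by monotonicity. Consequently,
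$$\mathrm{Var}\,\theta(Z)\to s_1^2+s_2^2,\qquad \sup_t\Big|F(t)-\Phi\Big(\frac{t-\mu}{\varsigma}\Big)\Big|\to0\quad(\sigma>0). \tag{10}$$

*Step 5: Part (b).* Use $\phi(r)=2-\rho-2r$, for which $A=2$ and $\epsilon=\rho$. Since $\mathrm ER(Z,Z_0)=0$, we have $m_S\ge2-\rho-\rho nq^{-p}$.

For $\tau_1<\tau$, take
$$s_1^2=\frac{2\tau_1^2}{2+\rho\sqrt n},\qquad s_2^2=\frac{\rho\sqrt n\,\tau_1^2}{2+\rho\sqrt n}.$$
The resulting lower bound in (8) tends to
$$v=\frac{(2-\rho)^2}{(2-\rho)^2/s_0^2+(2+\rho\sqrt n)^2/\tau_1^2}.$$
By (10), $\Pr(\theta\in\Theta)\to1$. Under a normal posterior, the truncated loss $\min\{(\hat\mu-\mu)^2,T\}$ has its expectation minimized at the posterior mean. Hence
$$\liminf_{p\to\infty}\mathcal R_{n,p}\ge\mathrm E\min\{vW^2,T\},\qquad W\sim N(0,1).$$
Let $T\to\infty$, then $s_0\to\infty$ and $\tau_1\uparrow\tau$.

*Step 6: Part (c).* Use the prior of Step 3, and apply (9) to $\hat\mu=\hat t-\varsigma\Phi^{-1}(u)$. On the event in (9),
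$$\big|\Phi\big((\hat t-\mu)/\varsigma\big)-u\big|\ge c_2/\sqrt{n_{\rm eff}},$$
where $c_2>0$ depends only on $u$ and $\sigma/\tau$. For large $p$, the approximation error in (10) is less than half this amount, except on an event of prior probability at most $0.05$. Removing also the event $\theta\notin\Theta$ leaves probability at least $0.3$. This proves (c). ∎

*Proof of Remark (ii) in Section 3.4.* The coordinates of $\psi(Z)$ have mean zero and variance $1/(p(q-1))$. Rescale each coordinate to an effect function of variance $\tau^2$. The average mean squared error over these functions is at least
$$\tau^2\,\mathrm E\Big\|\sum_jw_j\psi(Z_j)\Big\|^2.$$
Moderators held fixed at all sites contribute $\kappa$ to this squared norm. Projecting onto $\psi(Z_0)$ shows that the norm is also at least $\sum_jw_jR(Z_j,Z_0)$. This sum is at least $1-\rho$ under either condition in the second claim. ∎

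### A.5 Proof of Proposition 4. Dependent moderators

We use classical Chebyshev acceleration. Let $m=\lfloor(\log n)/8\rfloor$, $\ell=\lfloor L/m\rfloor$ and $a=e^{-\gamma/(2m)}$. Since $\ell\ge L/(2m)$, the spectrum of $P^\ell$ on mean-zero functions lies in $[0,a]$.

With $T_m$ the Chebyshev polynomial, write
$$H(t)=\frac{T_m(2t/a-1)}{T_m(2/a-1)}=\sum_{i=0}^m\nu_it^i.$$
Split the sites into $m+1$ nearly equal groups. Each site in group $i$ independently takes $i\ell\le L$ steps from $Z_0$, and the group shares the weight $\nu_i$ equally. The weights sum to $H(1)=1$.

By the spectral theorem, the proof of Lemma 1 applies with
$$\delta^2=\sup_{[0,a]}H^2+\sum_jw_j^2.$$
We have $2/a-1\ge1+\gamma/m$ and $T_m(1+y)\ge\frac12(1+\sqrt{2y})^m$. So for large $m$,
$$\sup_{[0,a]}|H|\le2e^{-\sqrt{\gamma m}}.$$

The roots of $H$ are positive, so its coefficients alternate in sign. Thus $\sum_i|\nu_i|=|H(-1)|\le(6/a)^m$, and
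$$\sum_jw_j^2\le\frac{2(m+1)\,36^m e^\gamma}n\le Cn^{-1/2}.$$
Hence $\delta^2\le C\exp(-c\sqrt{\log n})$. Equations (1) and (7) give the two conclusions. ∎
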